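\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sDP}{\sigma_{\mathrm{DP}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{The Price of Privacy and Communication in Decentralized Online Personalized Mean Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents on a graph receive streams of bounded samples, and each wants to estimate its own mean with help from an unknown set of agents with the same mean. All messages must be differentially private. Yakimenka, Lin, Rosnes, and Kliewer showed that collaboration beats local estimation, given an oracle for the classes and a condition on the privacy level and the connectivity. We need neither, and we determine the optimal mean squared error to second order. At time $t$, the leading term is that of optimally weighted, nonprivate pooling over the entire class. Beyond it, each classmate at distance $d$ adds, with an explicit weight, a term of order $(\sigma^2 dB+L^2\epsilon^{-2}\log^3t)/t^2$. Here $\sigma^2$ is its variance, $2L$ the data range, $\epsilon$ the privacy level, and $B$ the average time between communication rounds. A local minimax converse matches this term up to a universal constant. It holds for every connected graph, every $\epsilon>0$, and all interactive protocols, including those with data-dependent transmission times.
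\end{abstract}

\section{Introduction}

Collaborative methods such as federated learning \cite{McMahan} let agents benefit from data that they do not hold. When the agents have different tasks, each must also find out whose data is relevant to it, see, e.g., \cite{Ghosh,Even}. Online personalized mean estimation, introduced in \cite{Asadi}, is a basic model of this difficulty. Every agent observes a stream of samples and needs an estimate of its mean at all times, and the agents fall into unknown classes with a common mean.

Consensus and message-passing algorithms for agents on a graph were given in \cite{Galante}, and a later variant in \cite{Stankovic}. Differential privacy (DP) was added in \cite{YakComplete}, for agents that can all reach one another directly. The closest work to ours is that of Yakimenka, Lin, Rosnes, and Kliewer \cite{YakGraph}, who impose both constraints. When an oracle tells each agent which neighbors are in its class, their algorithm has average mean squared error (MSE) \cite[Thm.~1]{YakGraph}
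\begin{equation}\label{eq:old}
\frac1{Mt}\Biggl(\sum_{a:\,n_a\le2}\sigma_a^2+\sum_{a:\,n_a\ge3}\frac{2(\sigma_a^2+\sDP^2)}{n_a}\Biggr)+o\Bigl(\frac1t\Bigr).
\end{equation}
Here $M$ is the number of agents, $\sigma_a^2$ and $\sDP^2$ are the data and noise variances, and $n_a$ is the size of the component of agent $a$ in the subgraph induced by its class. This improves on local estimation only if $\sDP^2$ is small enough. For a single common parameter without privacy, first-order efficient distributed estimators are given in \cite{KarMoura}, and sparse communication is studied in \cite{Sahu}. Private running means of a single stream are studied in \cite{Kalinin}.

In this paper, we determine what the two constraints cost. In the special case of a common variance $\sigma^2$, the optimal MSE of an agent $a$ with class $\cC_a$ is, in a local minimax sense,
\begin{equation}\label{eq:intro}
\frac{\sigma^2}{|\cC_a|\,t}+\Theta\Biggl(\frac1{|\cC_a|^2t^2}\sum_{b\in\cC_a\setminus\{a\}}\bigl(\sigma^2d_{ab}B(t)+\sDP^2\log^3t\bigr)\Biggr).
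\end{equation}
Here $d_{ab}$ is the graph distance, $B(t)$ is the average time between communication rounds, and the constants in $\Theta(\cdot)$ are universal. The upper bound (Theorem~\ref{thm:upper}) uses no oracle and no knowledge of the variances. It removes both $\sDP^2$ and the factor $2$ from the leading term of \eqref{eq:old}, and it replaces $n_a$ by the full class size. The lower bound (Theorem~\ref{thm:lower}) holds for arbitrary protocols, even if they know the classes. We know of no earlier lower bound on the second-order term for this problem. Like \eqref{eq:old}, both results concern a fixed system as $t\to\infty$.

Our algorithm is built from known parts: the binary tree mechanism \cite{DNPR,CSS}, multi-hop forwarding, and inverse-variance weights. Tree-based noise and privately estimated weights already appear in \cite{YakComplete}. Our contributions are the second-order analysis and the converse. For the privacy term, we adapt the tree-scoring argument of Harrison and Leeman \cite{HL}, who proved a $\log^3$ lower bound for private counting on worst-case streams. See also \cite{BDL} for concurrent work on the maximum error, and \cite{APST} for a logarithmic bound on the maximum error with random inputs. The hard streams in \cite{HL} consist of repeated bits, whereas we need independent samples from a prescribed distribution. For the communication term, we use a coupling that accounts for the information carried by silence.

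\section{Preliminaries}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$ and $(s,t]=\{s+1,\dots,t\}$. Logarithms are to base $2$. The Laplace distribution with mean $0$ and variance $2\lambda^2$ is $\mathcal L(\lambda)$. For a random variable (RV) $\xi$, let $\|\xi\|_p=(\E|\xi|^p)^{1/p}$. For independent centered RVs and $p\ge2$, the Marcinkiewicz--Zygmund inequality gives
\begin{equation}\label{eq:MZ}
\Bigl\|\sum_i\xi_i\Bigr\|_p\le C_p\Bigl(\sum_i\|\xi_i\|_p^2\Bigr)^{1/2}.
\end{equation}
Terms written $O(\cdot)$ or $o(\cdot)$ may depend on the fixed system.

\subsection{Differential Privacy}

\begin{definition}[\cite{DMNS}]
A randomized map $F$ on $\mathcal X^n$ is $\epsilon$-DP if $\Pr[F(x)\in\mathcal S]\le e^\epsilon\Pr[F(x')\in\mathcal S]$ for every measurable $\mathcal S$ and all $x,x'$ that differ in one coordinate.
\end{definition}

We use three standard facts. First, DP is preserved by post-processing and by mixing over independent randomness. Second, inputs that differ in $k$ coordinates satisfy the inequality with $e^{k\epsilon}$ (group privacy). Third, adding independent $\mathcal L(\lambda_i)$ noise to statistics $f_i$ is $\epsilon$-DP if $\sum_i|f_i(x)-f_i(x')|/\lambda_i\le\epsilon$ whenever $x,x'$ differ in one coordinate. Throughout, samples lie in intervals of length $2L$, and $\sDP^2=8L^2/\epsilon^2$ as in \cite{YakGraph}.

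\subsection{Private Partial Sums of a Random Stream}

The next lemma is the source of the term $\log^3t$ in the converse.

\begin{lemma}\label{lem:stream}
Fix $\epsilon>0$ and a distribution $\cD$ whose support has diameter $2L$. Let $X=(X^{(1)},\dots,X^{(2T)})$ be independent samples from $\cD$, let $S_t(X)=\sum_{s\le t}X^{(s)}$, and let $\Pi$ be the output of an $\epsilon$-DP map on $X$. Then, uniformly over such maps,
\[
\frac1T\sum_{t\in(T,2T]}\E\Var\bigl(S_t(X)\mid\Pi\bigr)\ge\bigl(2^{-25}-o(1)\bigr)\sDP^2\log^3T .
\]
\end{lemma}

\begin{IEEEproof}
We alter $k$ samples in a random block. Accurate partial sums would help to locate this block, and privacy prevents that. For large $T$, put
\[
H=\Bigl\lfloor\frac{\log T}4\Bigr\rfloor,\qquad n=4^H\le\sqrt T,\qquad k=\Bigl\lfloor\frac H{16\epsilon}\Bigr\rfloor,\qquad m=\Bigl\lfloor\frac T{(n+1)k}\Bigr\rfloor .
\]
Fix an offset $r\in\{0,\dots,km-1\}$, and let $t_i=T+r+ikm\le2T$ for $0\le i\le n$. Block $i\in[n]$ is $(t_{i-1},t_i]$, and we divide it into $k$ pieces of length $m$. Fix versions $g_i(\Pi)=\E[S_{t_i}(X)\mid\Pi]$, and define
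\[
z(x,\Pi)=\Bigl(\frac{g_i(\Pi)-S_{t_i}(x)}{kL}\Bigr)_{i\in[n]},\qquad
Q=\frac1n\sum_{i\in[n]}\E\Var\bigl(S_{t_i}(X)\mid\Pi\bigr).
\]

\emph{Step 1: Planting.} Let $\mathcal A^-$ and $\mathcal A^+$ be the lowest and highest closed quarters of the convex hull of the support. Both have probability at least some $p>0$, and they are at distance $L$. Draw $J$ uniformly from $[n]$, independently of $(X,\Pi)$, and pick an independent uniform position in each piece of block $J$. Form $X^+$ and $X^-$ from $X$ by replacing the samples at these $k$ positions with independent draws from $\cD(\cdot\mid\mathcal A^+)$ and $\cD(\cdot\mid\mathcal A^-)$, respectively. Let $\Pi^\pm$ be the output of the map on $X^\pm$.

Given $J$, the density of $X^\pm$ with respect to the law of $X$ is $\prod_{j=1}^k N_j/(m\cD(\mathcal A^\pm))$, where $N_j$ counts the samples of the $j$th piece that lie in $\mathcal A^\pm$. This density has second moment at most $(1+1/(mp))^k$. By the Cauchy--Schwarz inequality, each of the triples $(J,X^\pm,\Pi^\pm)$ is therefore within total variation distance
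\[
\eta=O\bigl(\sqrt{k/m}\bigr)=O(kT^{-1/4})=O(k2^{-H})
\]
of $(J,X,\Pi)$. Moreover, for some random $\gamma\ge1$,
\begin{equation}\label{eq:step}
z_i(X^-,\Pi^+)=z_i(X^+,\Pi^+)+\gamma\,\mathbf 1\{i\ge J\}\qquad\text{for all }i\in[n].
\end{equation}

\emph{Step 2: Scoring.} We use a two-valued version of the score in \cite{HL}. View $[n]$ as the leaves of a complete $4$-ary tree of height $H$. For $y\in\mathbb R^n$, let $\bar y_u$ be the average of $y$ over the leaves below a node $u$. If $u$ has children $u_0,u_1,u_2,u_3$ from left to right, then $y$ \emph{selects} two of them:
\begin{itemize}
\item $u_1$ if $\bar y_{u_2}-\bar y_{u_0}>1/2$, and $u_3$ otherwise;
\item $u_2$ if $\bar y_{u_3}-\bar y_{u_1}>1/2$, and $u_0$ otherwise.
\end{itemize}
Say that $y$ \emph{tags} a leaf if at least $3H/4$ of the $H$ nonroot nodes on its path are selected. Let $P$ be the probability that $z(X^-,\Pi^+)$ tags $J$.

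\emph{Step 3: Privacy.} For fixed $y$ and a uniform leaf, the number of selected nodes on the path is binomial with parameters $H$ and $1/2$. By Hoeffding's inequality, $z(X,\Pi)$ tags $J$ with probability at most $e^{-H/8}$. Group privacy, applied conditionally on $(J,X^+,X^-)$, now gives
\[
P\le e^{k\epsilon}\Pr\bigl[z(X^-,\Pi^-)\text{ tags }J\bigr]\le e^{H/16}\bigl(e^{-H/8}+\eta\bigr)=o(1).
\]

\emph{Step 4: Accuracy.} Call an internal node $u$ \emph{rough} for $y$ if $|\bar y_{u_i}-\bar y_u|\ge1/4$ for some $i$. Along the path to a uniform leaf, the averages $\bar y_u$ form a martingale whose final value has second moment $\frac1n\sum_iy_i^2$. At a rough node, the next increment has conditional variance at least $1/64$. Hence the expected number of rough nodes on the path is at most $\frac{64}n\sum_iy_i^2$. By Markov's inequality and Step~1, the path to $J$ has more than $H/4$ rough nodes for $z(X^+,\Pi^+)$ with probability at most $256Q/(Hk^2L^2)+\eta$.

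Suppose that a node $u$ on this path is not rough for $z(X^+,\Pi^+)$. For that vector, both differences in Step~2 lie in $(-1/2,1/2)$. If $J$ is below $u_1$ or $u_2$, the shift in \eqref{eq:step} increases the difference that governs this child by $\gamma$. If $J$ is below $u_0$ or $u_3$, it leaves the governing difference unchanged. In all four cases, $z(X^-,\Pi^+)$ selects the child above $J$. Thus
\[
P\ge1-\eta-\frac{256\,Q}{Hk^2L^2}.
\]

Steps 3 and 4 give $Q\ge(1-o(1))Hk^2L^2/256=(2^{-25}-o(1))\sDP^2\log^3T$, uniformly in $r$. As $r$ varies, $t_1,\dots,t_n$ run through $nkm=(1-o(1))T$ distinct times in $(T,2T]$. Summing over $r$ completes the proof.
\end{IEEEproof}

\section{Model and Algorithm}

\subsection{System Model (Problem Formulation)}

The agents $a\in[M]$ are the vertices of a connected undirected graph with distances $d_{ab}$. (A disconnected graph is treated one component at a time.) At step $t$, agent $a$ receives a sample $X_a^{(t)}\sim\cD_a$ in an interval $\mathcal X_a$ of length $2L$, and all samples are independent. The mean $\mu_a$ and the variance $\sigma_a^2>0$ of $\cD_a$ are unknown. The class of $a$ is $\cC_a=\{b:\mu_b=\mu_a\}$, and its sample mean is $\bar X_a^{(t)}$.

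The \emph{history} of an agent consists of its independent private randomness, its samples so far, and everything it has received. In each step, the arrival of the samples is followed by a fixed finite number of synchronous rounds. In a round, each agent sends each neighbor a message or stays silent, as a measurable function of its history. Silence is observed by the neighbor. At the end of the step, agent $a$ computes an estimate $\hat\mu_a^{(t)}$ from its history, for its own use. A round is \emph{active} if some message is sent in it, and $N(s,t]$ is the number of active rounds in the steps $(s,t]$.

\begin{definition}
A protocol is \emph{$\epsilon$-private} if, for all $T$ and $b$, the transcript of all links through step $T$ is an $\epsilon$-DP function of the samples of $b$, for any fixed samples of the other agents. It has \emph{spacing} $B:\mathbb N\to(0,\infty)$ if $\E N(T,2T]\le\lceil T/B(T)\rceil$ for all large $T$.
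\end{definition}

The algorithm of \cite{YakGraph} is $\epsilon$-private and uses three rounds per step, so it has spacing $1/3$.

We measure the error against the pooled estimator
\[
\mu_a^{*(t)}=\sum_{b\in\cC_a}w_b\bar X_b^{(t)},\qquad w_b=\frac{\sigma_b^{-2}}{\Lambda_a},\qquad\Lambda_a=\sum_{b\in\cC_a}\sigma_b^{-2}.
\]
It uses the true class, the true variances, and all raw data, and its MSE is $1/(t\Lambda_a)$. Define the normalized excess error $R_a(t)$ of a protocol by
\begin{equation}\label{eq:R}
\E\bigl(\hat\mu_a^{(t)}-\mu_a\bigr)^2=\frac1{t\Lambda_a}+\frac{R_a(t)}{t^2}.
\end{equation}
We will show that the optimal order of $R_a(t)$ is
\begin{equation}\label{eq:Psi}
\Psi_a(t)=\sum_{b\in\cC_a\setminus\{a\}}w_b^2\bigl(\sigma_b^2\,d_{ab}\,B(t)+\sDP^2\log^3t\bigr).
\end{equation}

\subsection{Private-Relay-ColME Algorithm}\label{sec:alg}

For $j\ge0$, epoch $j$ consists of the steps $2^j,\dots,2^{j+1}-1$. Let $\epsilon_j=\epsilon/(3\sqrt{j+1})$. Agent $b$ computes each of the following statistics of epoch $j$ once, with independent noise, as soon as the samples involved have arrived:
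\begin{enumerate}
\item[(i)] the sum over the epoch, plus $\mathcal L(2L/\epsilon_j)$ noise;
\item[(ii)] for $j\ge1$, the sum over each dyadic subinterval of the epoch of length $1,2,\dots,2^{j-1}$, plus $\mathcal L(2Lj/(\epsilon-2\epsilon_j))$ noise;
\item[(iii)] for $j\ge1$, the unbiased variance estimate $2^{-j}\sum_{i=2^{j-1}}^{2^j-1}\bigl(X_b^{(2i)}-X_b^{(2i+1)}\bigr)^2$, plus $\mathcal L(4L^2/(2^j\epsilon_j))$ noise.
\end{enumerate}
If $s$ lies in epoch $j$, then $[s]$ is a disjoint union of complete epochs and at most $j$ intervals of type (ii) from epoch $j$. Let $\tilde X_b^{(s)}$ be the total of the corresponding noisy sums, divided by $s$. The \emph{record} of $b$ at time $s\ge3$ consists of $b$, $s$, $\tilde X_b^{(s)}$, and the latest statistic of type (iii).

The agents communicate at the times $\tau_1=3$ and $\tau_{i+1}=\tau_i+\lceil B(\tau_i)\rceil$. At each such time, every agent creates its record. Then, in a single round, it sends its neighbors the newest record that it holds of each agent, whatever the class of that agent. An agent thus stores up to $M$ records, which is more memory than the consensus algorithm of \cite{YakGraph} needs.

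\subsection{Decision Rule}

At time $t\ge3$, let $m_b$ and $V_b$ be the mean and variance estimates in the newest record of $b$ held by $a$, except that $m_a=\bar X_a^{(t)}$. Among the agents of which it holds a record, $a$ selects
\[
\hat\cC_a^{(t)}=\bigl\{b:|m_b-m_a|\le t^{-1/4}\bigr\},
\]
and it outputs
\begin{equation}\label{eq:est}
\hat\mu_a^{(t)}=\frac{\sum_{b\in\hat\cC_a^{(t)}}m_b/\hat v_b}{\sum_{b\in\hat\cC_a^{(t)}}1/\hat v_b},\qquad\hat v_b=\max\{V_b,1/t\}.
\end{equation}
For $t<3$, it outputs $\bar X_a^{(t)}$. No message depends on these decisions, so a wrong decision has no effect on later steps.

\section{Privacy and Convergence}

\subsection{Privacy}

\begin{proposition}\label{prop:priv}
Private-Relay-ColME is $\epsilon$-private. If $B$ is nondecreasing, it has spacing $B$.
\end{proposition}

\begin{IEEEproof}
Changing a sample in epoch $j$ changes one statistic of type (i) and $j$ statistics of type (ii) by at most $2L$ each. It changes at most one statistic of type (iii), by at most $4L^2/2^j$. The total privacy loss is at most $\epsilon_j+(\epsilon-2\epsilon_j)+\epsilon_j=\epsilon$, and the transcript is a function of the noisy statistics. Finally, the active rounds in $(T,2T]$ are at least $B(T)$ steps apart.
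\end{IEEEproof}

\subsection{Convergence}

\begin{theorem}\label{thm:upper}
Let $\epsilon>0$, and let $B$ be nondecreasing with $B(t)=o(t)$. For every connected graph, all distributions $\cD_b$ as above, and every agent $a$, Private-Relay-ColME satisfies
\[
R_a(t)\le(1+o(1))\,\Psi_a(t)+o(1).
\]
The $o(1)$ terms depend only on $M$, $L$, $\epsilon$, $B$, and positive lower bounds on the variances and on the gaps between distinct means.
\end{theorem}

\begin{IEEEproof}
A record travels one hop per active round. For large $t$, agent $a$ therefore holds a record of every $b\ne a$, created at a deterministic time $s_b$ with
\begin{equation}\label{eq:age}
0\le t-s_b\le d_{ab}\lceil B(t)\rceil=o(t).
\end{equation}
Put $s_a=t$. Write $e_b=m_b-\mu_b=u_b+z_b$, where $u_b=\bar X_b^{(s_b)}-\mu_b$ and $z_b$ is the noise, with $z_a=0$. The $e_b$ are independent, and $z_b$ has mean zero given the samples. If $s_b$ lies in epoch $j$, then
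\begin{equation}\label{eq:noise}
s_b^2\,\E z_b^2\le\sum_{i=0}^j\frac{8L^2}{\epsilon_i^2}+\frac{8L^2j^3}{(\epsilon-2\epsilon_j)^2}\le(1+o(1))\,\sDP^2\log^3t .
\end{equation}
Also write $V_b-\sigma_b^2=y_b+\rho_b$, where $\rho_b$ is the noise. Here $y_b$ is an average of $\Theta(t)$ independent, bounded, centered terms, each depending on one pair of samples. With $\zeta=(\log t)^{3/2}/t$, inequality \eqref{eq:MZ} gives, for every fixed $p$,
\begin{equation}\label{eq:mom}
\|u_b\|_p+\|y_b\|_p=O(t^{-1/2}),\qquad\|z_b\|_p+\|\rho_b\|_p=O(\zeta).
\end{equation}

\emph{Step 1: Decisions.} For large $t$, we have $\hat\cC_a^{(t)}=\cC_a$ whenever $|e_b|\le t^{-1/4}/2$ for all $b\in[M]$. By Markov's inequality with $p=24$, this fails with probability $O(t^{-6})$. Any convex combination of the $m_b$ has an error with bounded fourth moment. By the Cauchy--Schwarz inequality, replacing $\hat\cC_a^{(t)}$ by $\cC_a$ in \eqref{eq:est} thus changes the MSE by $O(t^{-3})$. This proves the theorem if $\cC_a=\{a\}$. Otherwise, let $\hat w_b$ be the normalized weights after the replacement. The error is then $A_0+A_1$, where
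\[
A_0=\sum_{b\in\cC_a}w_be_b,\qquad A_1=\sum_{b\in\cC_a}(\hat w_b-w_b)e_b .
\]

\emph{Step 2: The main term.} We have $\E A_0^2=\sum_bw_b^2(\sigma_b^2/s_b+\E z_b^2)$ and $\sum_bw_b^2\sigma_b^2=1/\Lambda_a$. By \eqref{eq:age} and \eqref{eq:noise},
\begin{equation}\label{eq:A0}
t^2\Bigl(\E A_0^2-\frac1{t\Lambda_a}\Bigr)=\sum_{b\in\cC_a\setminus\{a\}}w_b^2\Bigl(\sigma_b^2\,\frac{t(t-s_b)}{s_b}+t^2\,\E z_b^2\Bigr)\le(1+o(1))\Psi_a(t).
\end{equation}

\emph{Step 3: The estimated weights.} The weight $\hat w_b$ always lies in $[0,1]$. For large $t$, it equals the smooth function $V_b^{-1}/\sum_cV_c^{-1}$ on a fixed neighborhood of $(\sigma_c^2)_{c\in\cC_a}$. Its first-order Taylor remainder at that point is therefore $O(\sum_c(V_c-\sigma_c^2)^2)$ everywhere. By \eqref{eq:mom},
\[
\hat w_b-w_b=\ell_b+r_b,\qquad\|\ell_b\|_p=O(t^{-1/2}),\qquad\|r_b\|_p=O(\zeta),
\]
where $\ell_b$ is a fixed linear combination of the $y_c$. H\"older's inequality gives $\E A_1^2=O(t^{-2})$ and
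\[
\E[A_0A_1]=\sum_{b,c\in\cC_a}w_c\,\E[\ell_bu_bu_c]+O(\zeta/t).
\]
By independence, $\E[y_iu_bu_c]=0$ unless $i=b=c$. Expand $\E[y_bu_b^2]$ into terms indexed by a pair from $y_b$ and two samples from $u_b^2$. A term vanishes unless both samples belong to the pair. This leaves $O(t)$ terms of size $O(t^{-3})$. Hence
\[
t^2\bigl|2\,\E[A_0A_1]+\E A_1^2\bigr|=O(\log^{3/2}t)=o(\Psi_a(t)),
\]
which together with \eqref{eq:A0} proves the theorem.
\end{IEEEproof}

\subsection{Converse}

A protocol can be exact at one value of the mean by always reporting that value. A converse must therefore let the means vary, and we let them vary over an arbitrarily small box.

Fix distributions $\cD_b$ whose supports have diameter $2L$. For each class $\cC$, choose a closed interval $\mathcal I_\cC$ of positive length around its mean. We require these intervals to be disjoint, with $\mathcal I_\cC$ in the interior of $\mathcal X_b$ for all $b\in\cC$. For $\nu\in\mathcal I=\prod_\cC\mathcal I_\cC$, give agent $b\in\cC$ the distribution
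\[
\cD_b^\nu(dx)\propto e^{\theta_bx}\,\cD_b(dx),
\]
where $\theta_b$ is chosen so that the mean is $\nu_\cC$. The classes and the supports do not depend on $\nu$. A superscript $\nu$ marks quantities computed under these distributions, including their variances and weights. Let $\pi=\prod_\cC\pi_\cC$, where $\pi_\cC$ is the squared-cosine probability density on $\mathcal I_\cC$ that vanishes exactly at the endpoints.

\begin{theorem}\label{thm:lower}
Let $\epsilon>0$, and let $B(T)\le T/M$ for large $T$. Consider any $\epsilon$-private protocol that has spacing $B$ at every $\nu\in\mathcal I$. It may depend on the graph, the classes, the $\cD_b$, and $\mathcal I$, but not on $\nu$. Then, for every agent $a$ and all large $T$,
\[
\int_{\mathcal I}\frac1T\sum_{t\in(T,2T]}R_a^\nu(t)\,\pi(\nu)\,d\nu\;\ge\;2^{-28}\int_{\mathcal I}\Psi_a^\nu(T)\,\pi(\nu)\,d\nu-O(1).
\]
\end{theorem}

Theorem~\ref{thm:upper} holds uniformly on $\mathcal I$. If $B$ satisfies its conditions and $B(2T)\le2B(T)$, then for Private-Relay-ColME the left side is at most $(2+o(1))\int\Psi_a^\nu(T)\pi(\nu)\,d\nu+o(1)$. The two theorems thus match up to a universal factor, which we have not tried to optimize, for every agent that has a classmate. This is the meaning of \eqref{eq:intro}. Summing over $a$ gives the corresponding statement for the average MSE.

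The proof studies the deviation from the pooled estimator,
\[
\Delta_t=t\bigl(\hat\mu_a^{(t)}-\mu_a^{*(t)}\bigr),\qquad F(T)=\frac1T\sum_{t\in(T,2T]}\E\Delta_t^2 .
\]
For fixed $t$, the likelihood ratios of the samples between points of $\mathcal I$ are uniformly bounded. An MSE that is infinite at one point is then infinite at all points, and there is nothing to prove. We therefore assume finite second moments. In the next two lemmas, $\nu$ is fixed and omitted from the notation.

\begin{lemma}[Privacy]\label{lem:priv}
$F(T)\ge(2^{-25}-o(1))\,\sDP^2\log^3T\sum_{b\in\cC_a\setminus\{a\}}w_b^2$.
\end{lemma}

\begin{IEEEproof}
Let $\Pi$ be the transcript through step $2T$. Let $U_b$ consist of the private randomness and the first $2T$ samples of $b$. The $U_b$ are conditionally independent given $\Pi$. This is the rectangle property of protocols (see, e.g., \cite{BJKS}), and it follows by revealing $\Pi$ one message or silence at a time. Given the earlier entries, the next entry is a function of a single $U_b$, so conditioning on it changes only one factor of a product law.

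The estimate $\hat\mu_a^{(t)}$ is a function of $(U_a,\Pi)$. Given $\Pi$, the RV $\Delta_t$ is thus a function of $U_a$ minus $\sum_{b\in\cC_a\setminus\{a\}}w_b\,t\bar X_b^{(t)}$, and all these terms are independent. Hence
\[
\E\Delta_t^2\ge\E\Var(\Delta_t\mid\Pi)\ge\sum_{b\in\cC_a\setminus\{a\}}w_b^2\,\E\Var\bigl(t\bar X_b^{(t)}\mid\Pi\bigr).
\]
After mixing over the other agents' samples, $\Pi$ is an $\epsilon$-DP function of the samples of $b$. Apply Lemma~\ref{lem:stream} to each term.
\end{IEEEproof}

\begin{lemma}[Communication]\label{lem:comm}
$F(T)\ge2^{-13}B(T)\,\Gamma-O(1)$, where $\Gamma=\sum_{b\in\cC_a\setminus\{a\}}w_b^2\sigma_b^2d_{ab}$.
\end{lemma}

\begin{IEEEproof}
Let $h=\lfloor B(T)/512\rfloor$ and $v=h\Gamma$. If $v<2L^2$, then $B(T)\Gamma\le512(2L^2+\Gamma)$ and the claim is trivial. Assume $v\ge2L^2$. Then $h\ge1$, so $h\ge B(T)/1024$.

\emph{Step 1: Most times follow a quiet period.} Call $t\in(T+Mh,2T]$ \emph{busy} if $N(t-dh,t]\ge d/2$ for some $d\in[M]$. Such an interval has length at most $2h$ times its number of active rounds. Choose such an interval for the last busy time, then one for the last busy time not yet covered, and so on. The chosen intervals are disjoint, lie in $(T,2T]$, and cover all busy times. The expected number of busy times is therefore at most
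\[
2h\,\E N(T,2T]\le2h\cdot\frac{2T}{B(T)}\le\frac T{128}.
\]
So at most $T/4$ times are busy with probability above $1/32$. Since $Mh\le T/512$, at least $T/2$ times in $(T+Mh,2T]$ are busy with probability at most $1/32$. Fix such a time $t$.

\emph{Step 2: Coupling.} Run the protocol a second time, with the same private randomness. For each $b\in\cC_a\setminus\{a\}$, replace the samples of $b$ in $(t-d_{ab}h,t]$ by independent copies, and keep all other samples. We claim that if $t$ is busy in neither run, then $a$ has the same history in both runs at the end of step $t$.

An agent's two histories can first differ in only two ways. Either it receives a replaced sample, or it receives different things in some round from a neighbor whose histories already differ. Such a round is active in at least one run. If the histories of $a$ differ, tracing back gives a path to $a$ from an agent $b$ that received a replaced sample. This path has at least $d_{ab}$ hops, which occur in distinct rounds within $(t-d_{ab}h,t]$. One run then has at least $d_{ab}/2$ active rounds in that interval, so $t$ is busy in it. This proves the claim.

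\emph{Step 3: The unseen samples.} Let $Y$ be the difference between the values of $t\mu_a^{*(t)}$ in the two runs. It is a sum of independent centered terms bounded by $2L$, so
\[
\E Y^2=2v,\qquad\E Y^4\le3(2v)^2+4L^2\cdot2v\le16v^2.
\]
The event $\mathcal B$ that $t$ is busy in some run has probability at most $1/16$. By the Cauchy--Schwarz inequality, $\E[Y^2\mathbf 1_{\mathcal B}]\le v$. Outside $\mathcal B$ the two estimates of $a$ agree, so $|\Delta_t-\Delta_t'|=|Y|$, where the prime denotes the second run. The runs have the same law, and hence
\[
4\,\E\Delta_t^2\ge\E(\Delta_t-\Delta_t')^2\ge2v-v=v .
\]
This holds for at least $T/2$ times $t$, so $F(T)\ge v/8\ge2^{-13}B(T)\Gamma$.
\end{IEEEproof}

It remains to show that deviating from the pooled estimator increases the MSE. We use the integration by parts behind the van Trees inequality \cite{GillLevit}, and keep the deviation term.

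\begin{lemma}\label{lem:vt}
There is a constant $K$, independent of $t$ and of the protocol, such that
\[
\int R_a^\nu(t)\,\pi(\nu)\,d\nu\ge\frac12\int\E^\nu[\Delta_t^2]\,\pi(\nu)\,d\nu-K .
\]
\end{lemma}

\begin{IEEEproof}
Fix the means of the other classes. In this proof, $\nu$ and $\pi$ denote the mean of $\cC_a$ and its density, and $\Lambda=\Lambda_a^\nu$. Put $e=\hat\mu_a^{(t)}-\nu$ and $u=\mu_a^{*(t)}-\nu$, and let $\beta(\nu)=\E^\nu\Delta_t=t\,\E^\nu e$.

Since $d\theta_b/d\nu=1/\sigma_b^2(\nu)$, the score of the samples through step $t$ is
\[
\sum_{b\in\cC_a}\sum_{s\le t}\frac{X_b^{(s)}-\nu}{\sigma_b^2(\nu)}=t\Lambda u .
\]
The likelihood ratios are smooth in $\nu$ with bounded derivatives, so we may differentiate $\E^\nu\hat\mu_a^{(t)}=\nu+\beta/t$ under the expectation. This gives $1+\beta'/t=t\Lambda\,\E^\nu[eu]$. Using $\E^\nu u^2=1/(t\Lambda)$ and expanding $\Delta_t^2=t^2(e-u)^2$, we obtain
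\[
R_a^\nu(t)=\E^\nu\Delta_t^2+2\beta'/\Lambda .
\]
As $\pi$ vanishes at the endpoints,
\[
\int\frac{2\beta'}\Lambda\,\pi=-2\int\beta\,\Bigl(\frac\pi\Lambda\Bigr)'\ge-\frac12\int\beta^2\pi-K,\qquad K=2\int\frac{((\pi/\Lambda)')^2}{\pi}.
\]
The constant $K$ is finite because $(\pi')^2/\pi$ is bounded and $\Lambda$ is smooth and positive. Now use $\beta^2\le\E^\nu\Delta_t^2$, and integrate over the means of the other classes.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:vt}, the left side is at least $\frac12\int F^\nu(T)\pi(\nu)\,d\nu-K$. This suffices if $\cC_a=\{a\}$, since then $\Psi_a^\nu=0$. Otherwise $\Psi_a^\nu(T)\to\infty$. Averaging the bounds of Lemmas~\ref{lem:priv} and~\ref{lem:comm} shows that, for every $\nu$,
\[
\delta_T(\nu)=\max\bigl\{0,\;2^{-26}-F^\nu(T)/\Psi_a^\nu(T)\bigr\}\longrightarrow0 .
\]
By bounded convergence, $\int\delta_T\pi\to0$. The weights and variances are continuous and positive on the compact set $\mathcal I$, so $\max_\nu\Psi_a^\nu(T)/\min_\nu\Psi_a^\nu(T)$ is bounded in $T$. Hence
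\[
\int F^\nu(T)\,\pi(\nu)\,d\nu\ge\bigl(2^{-26}-o(1)\bigr)\int\Psi_a^\nu(T)\,\pi(\nu)\,d\nu ,
\]
and the theorem follows.
\end{IEEEproof}

In Theorem~\ref{thm:lower}, the protocol may know the variances as functions of $\nu$, but it is not told their true values. Those values could reveal the mean, as they do locally for binary data. The variances are public in \cite{YakGraph}. In that model, Theorem~\ref{thm:upper} applies unchanged, and Lemmas~\ref{lem:priv} and~\ref{lem:comm} still bound the deviation from the pooled estimator, but we do not claim Theorem~\ref{thm:lower}.

The two terms in \eqref{eq:Psi} balance when $B(t)$ is of order $\log^3t$. This determines how many bits the best private accuracy requires.

\begin{cor}\label{cor:bits}
Some $\epsilon$-private protocol has $R_a(t)=O(\log^3t)$ for all $a$ and sends $O(T/\log^3T)$ bits in expectation during $(T,2T]$. Conversely, suppose that an $\epsilon$-private protocol sends $o(T/\log^3T)$ bits in expectation during $(T,2T]$, uniformly on $\mathcal I$. Then, for every $a$ with $|\cC_a|\ge2$, the left side in Theorem~\ref{thm:lower} grows faster than $\log^3T$.
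\end{cor}

\begin{IEEEproof}
Use Private-Relay-ColME with $B(t)=\log^3(2t)$. When a record is created, round $\tilde X_b^{(\tau_i)}$ to a multiple of $q_i=(\log\tau_i)^{3/2}/\tau_i$ by independent unbiased randomized rounding. Round the variance statistic of epoch $j$ to a multiple of $2^{-j}$. This is post-processing. It preserves \eqref{eq:mom} and the conditional centering of $z_b$, and it changes \eqref{eq:noise} by a constant factor. The proof of Theorem~\ref{thm:upper} then gives $R_a(t)=O(\log^3t)$.

Each link carries the records of an agent in order, so the time stamps are implicit. Consecutive sample means differ by a centered RV of variance $\sigma_b^2(1/\tau_{i-1}-1/\tau_i)=O(q_i^2)$. Consecutive rounded values thus differ by $O(q_i)$ in expectation. Encode the new grid point by its offset from the grid point nearest to the previous value. In unary, this takes $O(1)$ expected bits per record. The variance statistic is sent only when it changes, which takes $O(\log T)$ expected bits during $(T,2T]$. This proves the first claim.

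For the second, every active round costs at least one bit. The protocol therefore has a spacing $B(T)\le T/M$ with $B(T)/\log^3T\to\infty$, and Theorem~\ref{thm:lower} applies.
\end{IEEEproof}

\subsection{Benchmarks}

We compare the coefficients of $1/(Mt)$ in the average MSE. The coefficient is $\sum_a\sigma_a^2$ for local estimation. It is $\sum_a\sigma_a^2/n_a$ for the nonprivate scheme called ideal in \cite{YakGraph}, which takes an unweighted average within each component of a class. Theorem~\ref{thm:upper} attains $\sum_a1/\Lambda_a$.

\begin{proposition}\label{prop:bench}
We have $\sum_a1/\Lambda_a\le\sum_a\sigma_a^2/n_a$, with equality only if every class is connected and has equal variances. If some class has at least two agents, then $\sum_a1/\Lambda_a$ is strictly smaller than both $\sum_a\sigma_a^2$ and the coefficient in \eqref{eq:old}, for every $\epsilon$.
\end{proposition}

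\begin{IEEEproof}
For a component $\mathcal K$ of a class, the inequality between the harmonic and arithmetic means gives
\[
\sum_{a\in\mathcal K}\frac1{\Lambda_a}\le\frac{|\mathcal K|}{\sum_{b\in\mathcal K}\sigma_b^{-2}}\le\frac1{|\mathcal K|}\sum_{a\in\mathcal K}\sigma_a^2 .
\]
The first inequality is strict unless $\mathcal K$ is the whole class, and the second is strict unless the variances agree. The term of agent $a$ in \eqref{eq:old} and its local term $\sigma_a^2$ are both at least $\sigma_a^2/n_a$, and strictly larger if $n_a\ge2$. A class with two or more agents either has such an agent or is disconnected, which gives the last claim.
\end{IEEEproof}

\section{Numerical Example}

We evaluate the formulas for the parameters of \cite{YakGraph}; no simulations are reported. There are $M=200$ agents in three classes, with uniform data of variance $1/4$, so $\sDP^2=6/\epsilon^2$. Local estimation has average MSE $0.25/t$. If every class is connected, the leading term of \eqref{eq:old} is $0.1875/t$, $0.0525/t$, and $0.01875/t$ for $\epsilon=1$, $2$, and $4$, respectively. The leading term in Theorem~\ref{thm:upper} is $0.00375/t$ for every $\epsilon$ and every connected graph. It is smaller by factors of $50$, $14$, and $5$.

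The second-order term matters at moderate horizons. For these parameters, the privacy part of $\Psi_a(t)/t^2$ is about $24\log^3t/(\epsilon^2t)$ times the leading term. At $\epsilon=1$, this ratio is about $2.6$ for $t=3\cdot10^4$ and about $0.19$ for $t=10^6$. These figures omit the $o(1)$ terms and are not finite-time guarantees.

\begin{thebibliography}{99}

\bibitem{McMahan} B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.

\bibitem{Ghosh} A.~Ghosh, J.~Chung, D.~Yin, and K.~Ramchandran, ``An efficient framework for clustered federated learning,'' in \emph{Proc. NeurIPS}, 2020.

\bibitem{Even} M.~Even, L.~Massouli\'e, and K.~Scaman, ``On sample optimality in personalized collaborative and federated learning,'' in \emph{Proc. NeurIPS}, 2022.

\bibitem{Asadi} M.~Asadi, A.~Bellet, O.-A.~Maillard, and M.~Tommasi, ``Collaborative algorithms for online personalized mean estimation,'' \emph{Trans. Mach. Learn. Res.}, 2022.

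\bibitem{Galante} F.~Galante, G.~Neglia, and E.~Leonardi, ``Scalable decentralized algorithms for online personalized mean estimation,'' in \emph{Proc. AAAI}, 2025, arXiv:2402.12812.

\bibitem{Stankovic} N.~Stankovic, ``Computationally efficient Laplacian CL-colME,'' 2026, arXiv:2602.06070.

\bibitem{YakComplete} Y.~Yakimenka, C.-W.~Weng, H.-Y.~Lin, E.~Rosnes, and J.~Kliewer, ``Differentially-private collaborative online personalized mean estimation,'' 2024, arXiv:2411.07094.

\bibitem{YakGraph} Y.~Yakimenka, H.-Y.~Lin, E.~Rosnes, and J.~Kliewer, ``Communication-constrained private decentralized online personalized mean estimation,'' 2025, arXiv:2511.04702.

\bibitem{KarMoura} S.~Kar and J.~M.~F.~Moura, ``Asymptotically efficient distributed estimation with exponential family statistics,'' 2013, arXiv:1301.5047.

\bibitem{Sahu} A.~K.~Sahu, D.~Jakovetic, and S.~Kar, ``Communication optimality trade-offs for distributed estimation,'' 2018, arXiv:1801.04050.

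\bibitem{Kalinin} N.~P.~Kalinin, A.~Najar, V.~Roth, and C.~H.~Lampert, ``Matrix factorization for practical continual mean estimation under user-level differential privacy,'' 2026, arXiv:2601.22320.

\bibitem{DNPR} C.~Dwork, M.~Naor, T.~Pitassi, and G.~N.~Rothblum, ``Differential privacy under continual observation,'' in \emph{Proc. STOC}, 2010.

\bibitem{CSS} T.-H.~H.~Chan, E.~Shi, and D.~Song, ``Private and continual release of statistics,'' \emph{ACM Trans. Inf. Syst. Secur.}, vol.~14, no.~3, 2011.

\bibitem{HL} C.~Harrison and E.~Leeman, ``Tight lower bounds for differentially private continual counting,'' 2026, arXiv:2609.17650.

\bibitem{BDL} K.~Bairaktari, M.~E.~Dahl, and K.~G.~Larsen, ``The binary tree mechanism is optimal for differentially private continual counting,'' 2026, arXiv:2607.00876.

\bibitem{APST} J.~D.~Andersson, R.~Pagh, T.~A.~Steiner, and S.~Torkamani, ``Count on your elders: Laplace vs Gaussian noise,'' in \emph{Proc. FORC}, 2025.

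\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith, ``Calibrating noise to sensitivity in private data analysis,'' in \emph{Proc. TCC}, 2006.

\bibitem{BJKS} Z.~Bar-Yossef, T.~S.~Jayram, R.~Kumar, and D.~Sivakumar, ``An information statistics approach to data stream and communication complexity,'' \emph{J. Comput. Syst. Sci.}, vol.~68, no.~4, 2004.

\bibitem{GillLevit} R.~D.~Gill and B.~Y.~Levit, ``Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, vol.~1, 1995.

\end{thebibliography}

\end{document}
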